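# RANDOM k-CARDINALITY TREES: SHARP ASYMPTOTICS AND THE CRITICAL WINDOW

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the minimum weight of a tree with $k$ edges in the complete graph on $n$ nodes, with independent exponential edge weights of mean $n$. Whenever $k/\log n\to\infty$ and $k/n\to0$, this weight is shown to be, with high probability,
$$\frac k4-\Big(\frac12+o(1)\Big)\log\frac nk+(\kappa+o(1))\frac{k}{\log^2(n/k)} .$$
The constant $\kappa\approx0.652$ is given by a common zero of two explicit series. This determines the critical window of Aldous's percolation problem for trees. The largest tree of average weight at most $1/4+t/\log^2n$ has $(1+o(1))\log^3n/(2(\kappa-t))$ edges for fixed $t<\kappa$, and $n^{1-\sqrt{\kappa/t}+o(1)}$ edges for fixed $t>\kappa$. For $k=\lfloor\delta n\rfloor$, with $n\to\infty$ and then $\delta\to0$, the generalized subtour relaxation has the same constants $1/4$ and $\kappa$.

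## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n$ nodes, and let the edge weights $w(e)$ be independent exponential variables of mean $n$. For a tree $T$ we write $w(T)$ for its weight and $|T|$ for its *order*, the number of its nodes. We study
$$W(k):=\min\{w(T): T\subseteq K_n\text{ is a tree with }k\text{ edges}\}.$$
Logarithms are natural unless a base is shown, and "whp" means with probability tending to one as $n\to\infty$.

Computing $W(k)$ is the problem $k$-CARD TREE of Fischetti, Hamacher, Jörnsten and Maffioli [1992]. They proved it strongly NP-hard, solved it on trees by dynamic programming, and proposed a linear relaxation. We ask what the optimum of a typical instance is, and how close their relaxation comes to it.

For spanning trees, $W(n-1)/n\to\zeta(3)$ in probability (Frieze [1985]). For smaller trees, let $k^*(\lambda)$ be the largest $k$ with $W(k)\le\lambda k$. Aldous [1998] showed that $k^*(\lambda)$ becomes linear in $n$ at a critical value of $\lambda$, which he estimated as $0.263$. Numerical work with the cavity method later suggested that $k^*/n$ grows quadratically above this value (Aldous [2005]).

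The closest rigorous results concern paths, for which the critical value is $1/e$. Ding [2013] found a window of width of order $\log^{-2}n$ in which the longest light path has length of order $\log^3n$. Ding and Goswami [2015] proved that the density at $1/e+\tau$ is $\exp(-\Theta(\tau^{-1/2}))$. Those papers do not determine the constants, or the point of the window at which polynomial length appears.

We determine all the corresponding quantities for trees. Our main result, Theorem 6.1, says that if $k/\log n\to\infty$ and $k/n\to0$, then whp
$$W(k)=\frac k4-\Big(\frac12+o(1)\Big)\log\frac nk+(\kappa+o(1))\frac{k}{\log^2(n/k)}. \tag{1.1}$$
The constant $\kappa$ is defined in Section 3. For fixed $t$ we obtain, whp,
$$k^*\Big(\frac14+\frac t{\log^2n}\Big)=\begin{cases}(1+o(1))\dfrac{\log^3n}{2(\kappa-t)}&\text{if }t<\kappa,\\[2mm] n^{1-\sqrt{\kappa/t}+o(1)}&\text{if }t>\kappa.\end{cases}$$
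Beyond the window, the density at $1/4+\tau$ is $\exp(-(1+o(1))\sqrt{\kappa/\tau})$ as $\tau\to0$. In particular, both numerical predictions need correction.

The main work lies in the last two terms of (1.1). We cap the values of a dynamic program on trees and tune the cap until the resulting branching process is exactly critical. One and the same process then certifies the lower bound and supplies the trees for the upper bound.

Corrections of order $\log^{-2}$ caused by a cutoff are familiar from Brunet and Derrida [1997]. Their linear calculation would give $\pi^2/4$ in place of $\kappa$. Here the nonlinear term survives in the limit and changes the constant. The uncapped recursion is due to Aldous [1998]. It is related to the Derrida–Retaux model (Chen et al. [2021]) and to parking on trees, where a cluster decomposition like (2.4) is used (Aldous et al. [2023]).

Section 2 introduces the capped recursion, and Section 3 computes the critical cap. Section 4 gives lower bounds for $W(k)$ and for the linear relaxation. Light trees are constructed in Section 5, and the main theorems are deduced in Section 6. One Laplace inversion is carried out in Appendix A.

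## 2 A Capped Recursion for $k$-CARD TREE

Fix a *price* $c\in[1/4,1/3]$ and a *cap* $m\in[c,\infty]$. On a finite rooted weighted tree $T$ define, from the leaves upwards,
$$S_i=c+\sum_{j\text{ child of }i}(X_j-w_{ij})^+,\qquad X_i=\min\{m,S_i\}. \tag{2.1}$$
The summands are the *gains* of the children. The *value* $X(T)$ is $X_i$ at the root. We call $T$ *admissible* if all gains are positive. Summing (2.1) over the nodes gives
$$c|T|-w(T)\le X(T)+\sum_{i\in T}(S_i-m)^+, \tag{2.2}$$
with equality for admissible trees.

The local limit of $K_n$ is the Poisson weighted infinite tree, or PWIT (Aldous and Steele [2004]). The weights of the edges from each of its nodes to the children form independent Poisson processes of rate one on $(0,\infty)$.

A *solution* is a law for $X$, with finite mean, that is reproduced by (2.1) when the children have independent values with this law. Given a solution, the PWIT can be labelled so that (2.1) holds everywhere and the labelled subtrees of the root are independent copies of the whole (Aldous and Bandyopadhyay [2005]). We write $S,X$ for the labels of the root.

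The positive gains at the root form a Poisson process of intensity $P(X>y)\,dy$. There are none with probability $a:=e^{-EX}$, and
$$Ee^{sS}=a\exp\big(cs+(Ee^{sX}-1)/s\big). \tag{2.3}$$
Sums over this process will be evaluated by the Mecke formula.

The *cluster* $\mathcal T$ is the component of the root formed by the edges of positive gain. Induction on the height shows that, for a set $\mathcal A$ of finite admissible trees,
$$P(\mathcal T\in\mathcal A)=\int_{\mathcal A}a^{|T|}\,dT. \tag{2.4}$$
On trees of order $r$, the measure $dT$ is Lebesgue measure on the weights, summed over the trees on $\{1,\dots,r\}$ rooted at $1$ and divided by $(r-1)!$.

We use throughout the notation
$$\eta=c-\tfrac14,\qquad b=\frac1{2c},\qquad \omega=\frac{\sqrt\eta}{c},\qquad g(s)=\frac1s+\log s-cs-\log a-1 .$$
Then
$$g'(s)=-c\big((s-b)^2+\omega^2\big)/s^2. \tag{2.5}$$

We begin with the uncapped case. The sign argument below adapts one of Collet, Eckmann, Glaser and Martin [1984].

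**Lemma 2.1** *Let $c=1/4$ and $m=\infty$. The supremum $X^\circ$ of the values of the finite rooted subtrees of the PWIT is a solution, with $a=2/e$. Its cluster $\mathcal T^\circ$ is almost surely finite. The function $v^\circ(s)=Ee^{sX^\circ}/s$ satisfies $v^\circ>1$ on $(0,2)$, $v^\circ(2)=1$, and $v^\circ=\infty$ on $(2,\infty)$.*

**Proof** Iterate (2.1) from $X^{(0)}=0$. The iterates have all exponential moments and increase to $X^\circ$. Put $v_d(s)=Ee^{sX^{(d)}}/s$. Logarithmic differentiation of (2.3), applied to one iteration, gives
$$v_{d+1}'/v_{d+1}=v_d'+\tfrac14-s^{-1}+s^{-2}.$$
Thus $v_{d+1}'(2)=v_{d+1}(2)v_d'(2)$, and every $v_d'(2)$ is negative.

Now $4v_d'(2)=E[(2X^{(d)}-1)e^{2X^{(d)}}]$ is nondecreasing in $d$. Hence $v_{d+1}(2)\le1$. It follows that $v^\circ(2)\le1$ and that $X^\circ$ is a solution.

Wherever $v^\circ$ is finite, (2.3) reads
$$v^\circ-1-\log v^\circ=g .$$
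On $(0,2)$ we have $g'\ne0$, so $v^\circ\ne1$. Since $v^\circ(0+)=\infty$, we get $v^\circ>1$ there and $v^\circ(2)=1$. Therefore $g(2)=0$, that is, $a=2/e$. For $s>2$ we have $g(s)<0$, which forces $v^\circ(s)=\infty$.

Finally, let $Z_d$ count the cluster nodes at depth $d$. The Mecke formula and $Ee^{2X^\circ}=2$ give
$$E[e^{2X^\circ}Z_{d+1}]=E[e^{2X^\circ}Z_d]-EZ_d .$$
Hence $E|\mathcal T^\circ|\le2$. ∎

To obtain capped solutions we treat $a\in(0,e^{-c}]$ as a parameter. Define a signed measure $\mu$ and a function $f$ on $[0,\infty)$ by
$$\mu=a\,\delta_c*\sum_{j\ge0}\frac{(f\,dx)^{*j}}{j!},\qquad f(x)=1-\mu[0,x].$$
Define further
$$R+(1-f)*R=1,\qquad H(x)=1-\int_0^xR,\qquad J(x)=-\log a-\int_0^xf. \tag{2.6}$$
These equations are solved uniquely, one interval of length $c$ after another. The functions $R,H,J$ are jointly continuous in $(x,a,c)$.

Write $\hat f(s)=\int_0^\infty e^{sx}f(x)\,dx$. The same induction over intervals shows that $\int e^{-4x}|f|\le1$, because $1+e<4$. For sufficiently negative $\operatorname{Re}s$, and with $F=\hat f$, we obtain
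$$\phi:=1+sF=ae^{cs+F},\qquad \hat R=\frac1{\phi-s},\qquad \hat H=\frac{\hat R-1}s,\qquad \hat J=\frac{F+\log a}s. \tag{2.7}$$
Differentiating the first equation gives
$$(\phi-s)F'=F-c\phi. \tag{2.8}$$
The transform of $cH''+H'+H$ is $\hat R\,(c\phi-F)=-F'$. Consequently $Q(x):=e^{bx}H(x)$ satisfies, almost everywhere,
$$c\,(Q''+\omega^2Q)=-x\,e^{bx}f(x). \tag{2.9}$$

Call $(a,m)$ a *critical pair* for $c$ if $J$ and $H$ are positive on $[0,m)$ and both vanish at $m<\infty$.

**Lemma 2.2** *Every $c\in(1/4,1/3]$ has a critical pair. Every critical pair, for $c\in[1/4,1/3]$, satisfies $\omega m\le\pi$ and gives a solution with cap $m$, for which $e^{-EX}=a$ and $P(X>x)=f(x)$ on $[0,m)$.*

**Proof** Suppose that $f\ge0$ on $[0,x]$. On this interval, $\mu$ is $e^{-J(x)}$ times the law of $c$ plus a compound Poisson variable with intensity $f1_{[0,x]}$. That variable is unbounded, so $J(x)\ge0$ implies $f(x)>0$.

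The function $f$ is continuous except at $c$, where $f(c)=1-a>0$. Hence $0<f\le1$ up to and including the first zero $z_J\in[c,\infty]$ of $J$. If $z_J$ is finite, the same description of $\mu$ gives a solution with cap $z_J$.

Let $z_H$ be the first zero of $H$, and put $z=\min\{z_J,z_H\}$. On $[0,z)$ we have $Q>0$ and $Q''+\omega^2Q\le0$. Integration against $\sin\omega x$ shows that $\omega z\le\pi$. Also $R=H+f*R$ by (2.6), so $R>0$ on $[0,z]$.

Let $c>1/4$, so that $z$ is finite. Whichever of $J,H$ vanishes first changes sign there. Thus the sets $\{a:z_J<z_H\}$ and $\{a:z_H<z_J\}$ are open in $(0,e^{-c}]$. The first contains $e^{-c}$, for which $z_J=c$. The second contains all small $a$, since $z_J\ge-\log a$. By connectedness, some $a$ belongs to neither. ∎

From now on $(a,m)$ is a critical pair. We write $A\lesssim B$ if $A\le Cm^CB$ for an absolute constant $C$, and $A\approx B$ if both $A\lesssim B$ and $B\lesssim A$. Put
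$$h(x)=e^{2m}H\big((m-x)^+\big),\qquad x\ge0 .$$

**Lemma 2.3** *We have $m\ge1$, $a\ge1/e$ and $Ee^{2S}=O(1)$. On $[0,m]$,*
$$1-x/m\le Q(x)\le1+x,\qquad f(x)\le R(x)\le H((x-c)^+), \tag{2.10}$$
$$h'(x)=Eh(S+x)\approx e^{2x}. \tag{2.11}$$
*Moreover $h(x)\lesssim e^{2x}$ for all $x\ge0$, and $h(x)\approx e^{2x}$ on $[c,m]$.*

**Proof** By (2.9), $Q$ is concave on $[0,m]$. Its bounds follow from $Q(0)=1$, $Q'(0)=b-1\le1$ and $Q(m)=0$.

On $[0,m]$, equation (2.6) says that $R(x)=EH((x-S)^+)$. This gives the identity in (2.11), the remaining bounds in (2.10), and $R(x)\ge aH((x-c)^+)$. From $f\le R\le1$ and $\int_0^mR=1$ we get $m\ge1$ and $a\ge1/e$. Since $2-b=2c\omega^2=O(m^{-2})$, the functions $e^{bx}$ and $e^{2x}$ agree on $[0,m]$ up to a bounded factor. The estimates for $h$ and $h'$ follow.

Finally,
$$\int_0^m(m-x)(-Q'')\,dx\le m+1,\qquad \int_0^m(-Q'')\,dx=b-1+e^{bm}R(m)=O(m).$$
By (2.9), $xe^{bx}f\le-cQ''$. Using the first integral for $c\le x\le m/2$ and the second for $x\ge m/2$, we find $\int_0^me^{2x}f=O(1)$. Now apply (2.3). ∎

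Let $U\ge0$ be a function of the labelled PWIT, and let $U_j$ be the same function of the subtree at $j$. The Mecke formula, (2.11) and $h(0)=0$ give
$$E\Big[h(X)\sum_jU_j\Big]=E\Big[U\int_0^Xh'(y)\,dy\Big]=E[h(X)U], \tag{2.12}$$
where $j$ runs over the children of the root in $\mathcal T$. This identity is the sense in which the cluster is critical.

A *family of level $x\in[0,m]$* is a measurable set $\mathcal A$ of admissible trees, all of value at least $x$. Its *score* is $e^{2x}P(\mathcal T\in\mathcal A)$.

**Lemma 2.4** *The cluster is almost surely finite. For every integer $N\ge2$ there is a family with orders in $[N,2N]$ and score $\gtrsim N^{-2}$.*

**Proof** Mark the nodes independently with probability $\gamma$. Let $\chi$ indicate that $\mathcal T$ contains a mark, and put $t(y)=P(\chi=1,X>y)$. Let $D$ count the children of the root in $\mathcal T$ whose own clusters contain a mark. Then
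$$\chi=D-(D-1)^++\chi_0, \tag{2.13}$$
where $\chi_0$ indicates that the root is marked and $D=0$. By (2.12),
$$E[h(X)(D-1)^+]=E[h(X)\chi_0]\approx\gamma, \tag{2.14}$$
since the middle term lies between $\gamma a\,h(c)$ and $\gamma h'(0)$.

The variable $D$ is Poisson with mean $\int t\ge c\,t(0)$. Hence $t(0)^2\lesssim\gamma$. As $t(0)\ge P(|\mathcal T|=\infty)$, letting $\gamma\to0$ proves finiteness.

Next, $(D-1)^+\le\binom D2$, so the Mecke formula and (2.14) give
$$\gamma\lesssim\Big(\int_0^me^{2y}t(y)\,dy\Big)^2. \tag{2.15}$$
Take expectations in (2.13) on the event $X\le x$, for $x<m$. This gives
$$t+(1-f)*t=t(0)+E[(D-1)^+;X\le x]-E[\chi_0;X\le x].$$
Solving this Volterra equation by means of (2.6), and dropping the negative term, we obtain
$$t(x)\le t(0)R(x)+E\big[(D-1)^+R(x-X);X\le x\big]\lesssim e^{-2x}(t(0)+\gamma).$$
Together with (2.15), this yields
$$\sqrt\gamma\lesssim t(0)+\gamma\le P(|\mathcal T|\ge N)+2\gamma N .$$
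Choosing $\sqrt\gamma=1/(Cm^CN)$ with $C$ large gives $P(|\mathcal T|\ge N)\gtrsim1/N$.

Now let $D'$ count the children of the root in $\mathcal T$ whose clusters have order at least $N$. Applying (2.12) as before,
$$E[h(X);|\mathcal T|\ge N,\ D'=0]=E[h(X)(D'-1)^+]\gtrsim N^{-2}.$$
On the event on the left, the root and the clusters of some of its children form a tree $T'$ with $N\le|T'|\le2N$. Moreover $X$ is at most $X(T')$ plus the gains of the other children. Summing over subsets of the children by the Mecke formula, we get
$$N^{-2}\lesssim a^{-1}\,Ee^{2(S-c)}\;E[e^{2X};N\le|\mathcal T|\le2N].$$
The first two factors are bounded. Restricting $X$ to a suitable unit interval gives the family. ∎

## 3 The Critical Cap

For $p\ge0$ and real $q$, write
$$(1+pt^2+qt^3)^{1/2}=\sum_j\alpha_jt^j,\qquad(1+pt^2+qt^3)^{-1/2}=\sum_j\beta_jt^j .$$
For $x>0$ define
$$\Phi_{p,q}(x)=\sum_{j\ge0}\frac{\alpha_j\,x^{j-5/2}}{\Gamma(j-3/2)},\qquad\Psi_{p,q}(x)=\sum_{j\ge0}\frac{\beta_j\,x^{j+1/2}}{\Gamma(j+3/2)}.$$
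These are the termwise inverse Laplace transforms of $\Pi^{1/2}$ and $\Pi^{-1/2}$, where $\Pi(z)=z^3+pz+q$. The identity $2(\Pi^{1/2})'=(3z^2+p)\Pi^{-1/2}$ gives
$$3\Psi''+p\Psi=-2x\Phi. \tag{3.1}$$

Call $(q,\ell)$ a *limit pair* for $p$ if $\Phi_{p,q}$ and $\Psi_{p,q}$ are nonnegative on $(0,\ell)$ and both vanish at $\ell\in(0,\infty)$.

**Lemma 3.1** *Each $p\ge0$ has at most one limit pair, and $p=0$ has none.*

**Proof** For a limit pair, $\Psi$ is concave on $(0,\ell)$ by (3.1), and hence positive there. So $q$ determines $\ell$.

Suppose that $(q_1,\ell_1)$ and $(q_2,\ell_2)$ are limit pairs with $\Delta=q_2-q_1>0$. The function $D=\Phi_2-\Phi_1$ begins with a positive multiple of $x^{1/2}$, and its Laplace transform is $\sqrt{\Pi_2}-\sqrt{\Pi_1}$. Comparing transforms gives
$$2D=\Delta\Psi_2+\Psi_2*D*D,\qquad 2D=\Delta\Psi_1-\Psi_1*D*D .$$
By the first identity, $D$ cannot have a first zero in $(0,\ell_2]$. Thus $\Phi_1(\ell_2)<0$, and so $\ell_1<\ell_2$. The second identity then gives $D(\ell_1)<0$, a contradiction.

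If $(q,\ell)$ is a limit pair for $p$, then $(t^3q,\ell/t)$ is one for $t^2p$, for every $t>0$. For $p=0$ this would contradict uniqueness. ∎

The next lemma is proved in Appendix A.

**Lemma 3.2** *Suppose that $c\downarrow1/4$, $a\to2/e$ and $L\to\infty$, with $3\omega^2L^2\to p$ and $48L^3g(b)\to q$. Then, locally uniformly in $x>0$,*
$$L^{5/2}e^{bLx}J(Lx)\to\frac{\Phi_{p,q}(x)}{2\sqrt{24}},\qquad L^{-1/2}e^{bLx}H(Lx)\to\frac{\sqrt{24}}4\Psi_{p,q}(x).$$

**Theorem 3.3** *There is exactly one limit pair $(q,\ell)$ for $p=1$. Put*
$$\kappa:=\ell^2/12 .$$
*As $\eta\downarrow0$, all critical pairs satisfy*
$$\eta m^2\to\kappa/4,\qquad\log a=\log(2/e)+O(\eta).$$

**Proof** We first show that $m\to\infty$ and $a\to2/e$. Pass to a subsequence on which $a$ converges and $m$ has a limit in $[1,\infty]$.

Suppose that the limit of $m$ is finite. By continuity and (2.10) we obtain a critical pair for $c=1/4$. Its cluster is finite by Lemma 2.4, so $S\le X^\circ$ and $Ee^{2S}\le2$. Let $B=\max_{[0,m]}e^{2x}H(x)$. Then
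$$R(y)=EH((y-S)^+)\le2Be^{-2y}.$$
Hence $H(x)=\int_x^mR<Be^{-2x}$ throughout $[0,m]$, which contradicts the definition of $B$.

So $m\to\infty$. By (2.10), the limiting functions satisfy $1\le e^{2x}H(x)\le1+x$ on $[0,\infty)$, and (2.7) holds for all $s<2$. As $s\uparrow2$ we have $\hat H\to\infty$, hence $\phi\to2$ and $F\to1/2$. The first equation in (2.7) now shows that the limit of $a$ is $2/e$.

It follows that $L:=\min\{m,|g(b)|^{-1/3}\}\to\infty$. Along a further subsequence the limits $p,q$ of Lemma 3.2 exist, and $m/L\to x_0\in[1,\infty]$. Both $\Phi_{p,q}$ and $\Psi_{p,q}$ are nonnegative on $(0,x_0)$.

Suppose that $x_0=\infty$. Then $|q|=48$, and $p=0$ because $\omega m\le\pi$. If $q<0$, every nonzero term of $\Phi_{0,q}$ after the first is negative, so $\Phi_{0,q}$ is eventually negative. If $q>0$, then $\Psi_{0,q}$ is nonnegative and concave, so it grows at most linearly. Its transform $(z^3+q)^{-1/2}$ would then be analytic in $\operatorname{Re}z>0$, where $z^3+q$ has zeros. Both cases are impossible.

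Hence $x_0$ is finite, and $(q,x_0)$ is a limit pair for $p$. By Lemma 3.1 and the scaling in its proof, $p>0$, the limit pair for $1$ exists, and $\ell=x_0\sqrt p$. Thus $3\omega^2m^2\to\ell^2$, whatever the subsequence. Since $\omega^2\sim16\eta$, the first limit follows.

Finiteness of $x_0$ along every subsequence also gives $g(b)=O(m^{-3})$. As $g(b)=2c-\log2c-\frac32-\log a$, this proves the estimate for $a$. ∎

Numerical evaluation of the series gives $q\approx0.59$, $\ell\approx2.80$ and $\kappa\approx0.652$. The proofs do not use these decimals.

## 4 Lower Bounds and the Linear Relaxation

We compare $K_n$ with the PWIT by an edge-splitting argument in the spirit of McDiarmid [1981].

**Lemma 4.1** *Let $\mathcal D$ be a set of finite rooted weighted trees that is closed under decreasing weights. The probability that $K_n$ contains a member rooted at a given node $i$ is at most the corresponding probability at the root of the PWIT.*

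*The same holds for trees with distinguished leaves, required to be exactly their nodes in a fixed set $U\not\ni i$. In this case every node of the PWIT receives additional distinguished leaves, whose edge weights form a Poisson process of any rate $\theta\ge|U|/n$.*

**Proof** Unfold $K_n$ into the tree of self-avoiding paths from $i$, stopped on reaching $U$. A subtree of $K_n$ lifts to a subtree that uses at most one copy of each edge. Consider the event that some such lift lies in $\mathcal D$.

Give the copies of an edge independent weights, doing so for one edge of $K_n$ at a time. Conditionally on all other weights, the event says that some copy has weight below its own threshold. When the copies have equal weights, its probability is the largest of the individual probabilities. When they are independent, it is at least as large.

Finally, an exponential variable of mean $n$ is the first point of a Poisson process of rate $1/n$. So the unfolded tree with independent weights embeds in the PWIT. ∎

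**Lemma 4.2** *For each critical pair there is a random variable $Y\ge0$ with $EY=O(ne^{-2m})$ such that all trees $T\subseteq K_n$ satisfy*
$$w(T)\ge c|T|-m-Y .$$

**Proof** Let $\bar S_i$ be the largest $S_i$ over all trees rooted at $i$, and put $Y=\sum_i(\bar S_i-m)^+$. The inequality follows from (2.2). By Lemma 4.1, $\bar S_i$ is stochastically dominated by $S$. By Lemma 2.3, $E(S-m)^+\le e^{-2m}Ee^{2S}=O(e^{-2m})$. ∎

The relaxation of Fischetti et al. [1992] has the optimum $LP(k):=\min\sum_ew(e)x_e$, taken over $x\in[0,1]^E$ and $y\in[0,1]^V$ with
$$x(E)=k,\qquad y(V)=k+1,\qquad x(E[U])\le y(U)-y_t\quad(t\in U\subseteq V).$$
Here $E[U]$ is the set of edges inside $U$. The capped recursion bounds this optimum as well.

**Lemma 4.3** *For a fixed critical pair there is $Y'\ge0$ such that $LP(k)\ge ck-m-Y'$ for all $k$, and $\limsup_nEY'/n\le Ce^{-2m}$ with an absolute constant $C$.*

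**Proof** On the ordered pairs of nodes of $K_n$ put $G^0_{ij}=0$ and
$$S_i^d=c+\sum_jG^d_{ji},\qquad G_{ij}^{d+1}=\big(\min\{m,S_i^d-G^d_{ji}\}-w_{ij}\big)^+ .$$
These quantities increase with $d$. Fix $d$, and write $G=G^{d+1}$ and $A_i=\min\{m,S_i^d\}-c\in[0,m]$. Then
$$c-w_{ij}\le G_{ij}+G_{ji}-A_i. \tag{4.1}$$

Let $(x,y)$ be feasible. Since $x(E[U])\le y(U)$ for all $U$, the supply–demand theorem splits each $x_{ij}$ into nonnegative parts $z_{ij}+z_{ji}$ with $z_i:=\sum_jz_{ij}\le y_i$. The two cardinality equations give $\sum_i(y_i-z_i)=1$.

Multiply (4.1) by $z_{ij}$, sum, and use $x_{ij}\le y_i$. This gives
$$ck-\sum_ew(e)x_e\le\sum_iy_i(S_i^{d+1}-c)-\sum_iz_iA_i\le m+\sum_i\big(S_i^{d+1}-\min\{m,S_i^d\}\big).$$
Let $Y'$ be the last sum. Each term depends on a neighbourhood of bounded depth in the graph of edges lighter than $m$, and is at most $m$ times the degree of $i$ in that graph. Hence $EY'/n$ converges to the corresponding expectation on the PWIT.

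On the PWIT, $S^d$ increases to a limit that is at most $S$. So that expectation tends, as $d\to\infty$, to at most $E(S-m)^+$. It remains to choose $d$ large. ∎

## 5 Constructing Light Trees

In this section $\eta>0$ is small, so that $m$ is large. We first show that a family of large score occurs in $K_n$. Local convergence is not enough for this, because $m$ may be of order $\log n$.

**Lemma 5.1** *There is an absolute constant $C$ with the following property. Let $n\ge m^Ce^{2m}$, and let $\mathcal A$ be a family of score $\sigma$ with orders at most $M=\lceil m^{13}\rceil$. Then the largest number $\nu$ of node-disjoint members of $\mathcal A$ in $K_n$ satisfies*
$$E\nu\ge m^{-C}\sigma ne^{-2m},\qquad\operatorname{Var}\nu\le M\,E\nu .$$

**Proof** Resampling an edge lowers $\nu$ by at most one, and can do so only if the edge belongs to a chosen optimal packing. The variance bound therefore follows from the Efron–Stein inequality. We bound the mean in three steps.

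(a) Fix a set $U$ of at most $M$ nodes and a node $j\notin U$. Consider trees rooted at $j$, of height at most $M$, which meet $U$ and do so only in leaves. Assign the value $m$ to those leaves. Let $B(j,x)$ be the event that one of these trees is admissible and has value at least $x$. We claim that
$$P(B(j,x))\lesssim e^{2(m-x)}/n. \tag{5.1}$$

By Lemma 4.1 we may work on the labelled PWIT, with additional leaves of value $m$ at rate $\theta=M/n$. At every ordinary node start from $X_0'=X$ and $\chi_0=0$. Compute $X'_{d+1}$ by (2.1) from the values $X_d'$ of the children and from the additional leaves. Call a positive gain *special* if it comes from an additional leaf or from a child with $\chi_d=1$. Let $\chi_{d+1}$ indicate that there is a special gain.

By induction $X_d'\ge X$, with equality if $\chi_d=0$. A tree as in $B(j,x)$ forces $\chi_M=1$ and $X_M'\ge x$ at the root.

Put $I_d=E[h(X'_d)\chi_d]$. The special gains form a Poisson process on $(0,m)$ with intensity $t(y)=P(\chi_d=1,X_d'>y)+\theta$. The other gains are independent of them, and their sum is dominated by $S-c$. Put
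$$I'=\int_0^mh't=I_d+\theta e^{2m},\qquad I''=\int_0^me^{2y}t(y)\,dy\lesssim I' .$$
By (2.11), configurations with exactly one special gain contribute at most $I'$ to $I_{d+1}$. Those with several contribute $\lesssim e^{I''}-1-I''$. Therefore
$$I_{d+1}\le(1+1/M)(I_d+\theta e^{2m})$$
as long as $I'\le m^{-C_1}$, for a suitable constant $C_1$. If $C$ is large, induction gives $I_d\le3M\theta e^{2m}$ for all $d\le M$. This proves (5.1).

(b) For a tree $T\subseteq K_n$ and $j\notin T$, let $\bar X_j$ be the largest value of a tree that is rooted at $j$ and disjoint from $T$. Call $T$ *closed* if $w_{ij}\ge\bar X_j$ for all $i\in T$ and $j\notin T$. Lemma 4.1 gives $E\bar X_j\le EX$. By Jensen's inequality, conditionally on its own weights, $T$ is closed with probability
$$E\exp\Big(-\frac{|T|}n\sum_j\bar X_j\Big)\ge a^{|T|}.$$
The expected number of rooted copies of trees of order $r$ has density $n(n-1)\cdots(n-r+1)\,n^{1-r}e^{-w(T)/n}$ with respect to $dT$. On $\mathcal A$ this is at least $n/2$. By (2.4), the expected number of closed members of $\mathcal A$ is at least $nP(\mathcal T\in\mathcal A)/2$.

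(c) Let $x$ be the level of $\mathcal A$. Select each node independently with probability $\rho=m^{-C_2}e^{-2(m-x)}$. A *candidate* is a closed member of $\mathcal A$ whose root is selected.

Condition on the weights of a tree $T$ and on its being a candidate, and take $U=V(T)$. Consider the following events.

1. Another node of $T$ is selected.
2. Some selected node $j\notin T$ satisfies $B(j,x)$.
3. An edge not in $T$, lighter than $m$, joins two nodes of $T$.
4. For some $i\in T$ and $j\notin T$, we have $w_{ij}<m$, and $B(j,0)$ occurs without using the edge $ij$.

Given the selection, these events are decreasing in the remaining weights, whereas closedness is increasing. By Harris's inequality we may ignore closedness when bounding their probabilities. By (5.1), the first two have probability $\lesssim m^{-C_2}$, and the last two have probability $\lesssim e^{2m}/n$. Choose $C_2$, and then $C$, so that the sum is at most $1/2$.

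Suppose that none of the events occurs, and that another candidate $T'$ meets $T$. Cutting a subtree of $T'$ at its first visits to $U$, and assigning those nodes the value $m$, preserves admissibility and does not lower the value. Since events 1 and 2 fail, $T'$ must therefore have the same root as $T$.

Suppose that a node of $T$ has, in $T'$, a child outside $T$. The subtree of this child cannot avoid $T$, because $T$ is closed. It cannot meet $T$ either, because event 4 fails. So all nodes of $T'$ lie in $T$. As event 3 fails, $T'$ is a proper rooted subtree of the admissible tree $T$. But such a subtree is not closed.

Hence a candidate meets no other candidate with conditional probability at least $1/2$. This gives $E\nu\ge\rho nP(\mathcal T\in\mathcal A)/4$, as required. ∎

We next build families with prescribed order and value. To *join* two admissible trees, attach their roots to a new root by edges lighter than $c/2$. The result is admissible, and its value is at least that of either part. By (2.4), the joined family has probability at least a constant times the product of the two probabilities. The second family may depend on the first tree, in which case we use its smallest probability.

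**Lemma 5.2** *There is an absolute constant $C$ such that $P(|\mathcal T|=r)\ge\exp(-Cr^{1/3})$ for all integers $1\le r\le(m/2)^3$.*

**Proof** For bounded $r$, use paths with weights below $c$. For large $r$, put $c'=1/4+r^{-2/3}$ and take a critical pair $(a',m')$ for $c'$. The bound $\omega m\le\pi$, applied to both prices, gives $c'\ge c$ and $m'\le2r^{1/3}\le m$.

Let $N=\lfloor r/3\rfloor$. By Lemma 2.4, the cluster for $(c',m')$ has order in $[N,2N]$ with probability at least $\exp(-O(r^{1/3}))$. Multiplying all weights by $c/c'$ makes these trees admissible for $(c,m)$. By Theorem 3.3, this changes the measure (2.4) by the factor
$$(c/c')^{|T|-1}(a/a')^{|T|}\ge\exp(-O(r^{1/3})).$$
Join each resulting tree $T$ with a tree of order $r-1-|T|\in[1,2r/3]$. We obtain
$$P(|\mathcal T|=r)\ge\exp(-O(r^{1/3}))\min_{1\le j\le2r/3}P(|\mathcal T|=j),$$
and induction completes the proof. ∎

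**Lemma 5.3** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for small $\eta$. A family with orders at most $m^4$ can be turned into a family of any prescribed level $x'\in[0,m]$ by adding at most $C_\varepsilon m$ nodes to each tree. The new score is at least $e^{-\varepsilon m}$ times the old one.*

**Proof** Let $x$ be the given level, and let $\delta>0$ be small. A path of $j$ edges lighter than $1/8$, placed above the root, raises the level by $j/8$, up to the cap. It multiplies the probability by $(a/8)^j$. We may also simply declare a lower level. So a change of level by $O(\delta m)$ costs a factor $e^{-O(\delta m)}$ in the score, and we may assume that $x,x'\in[\delta m,(1-\delta)m]$.

By Lemma 2.1 we can fix $M_0$ so that the convex function
$$u(s)=E[e^{sX^\circ};|\mathcal T^\circ|\le M_0]/s$$
satisfies $u(2)\le1<u(2\pm\delta)$. Take $s=2+\delta$ if $x'>x$, and $s=2-\delta$ otherwise. Put $\beta=u'(s)/u(s)$. Then $\beta>0$ in the first case and $\beta<0$ in the second. Let $d=\lfloor(x'-x)/\beta\rfloor$.

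Take trees $T_1,\dots,T_d$ of order at most $M_0$ that are admissible for price $1/4$ without a cap. For large $m$ they are also admissible for $(c,m)$, with values at least $X^\circ(T_i)$. Successively attach the root of the current tree to the root of $T_i$ by an edge of weight $\xi_i$, and make the root of $T_i$ the new root.

Put $Y_i=X^\circ(T_i)-\xi_i$. Choose the pairs $(T_i,\xi_i)$ independently from the probability measure
$$u(s)^{-1}e^{s(X^\circ(T)-\xi)}\,P(\mathcal T^\circ\in dT)\,d\xi\qquad(|T|\le M_0,\ \xi>0).$$
Then $Y_i$ has mean $\beta$ and finite variance. For large $m$, with probability at least $1/2$, we have
$$\xi_i<\delta m/2\quad\text{and}\quad|Y_1+\dots+Y_i-i\beta|\le\delta m/2\qquad\text{for all }i\le d .$$
On this event the numbers $x+Y_1+\dots+Y_i$ stay in $[\delta m/2,m]$. By induction they bound the successive values from below, and all new gains are positive. The final value is at least $x'-\delta m$.

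Now undo the tilting and use (2.4). Since $a\to2/e$ and $u(s)>1$, the factor $u(s)^d$ outweighs the replacement of $2/e$ by $a$. A resulting tree arises in at most $m^5$ ways, one for each possible position of the old root. So the probability of the family is multiplied by at least
$$\tfrac12m^{-5}e^{-s(x'-x+\delta m)}\ge e^{-2(x'-x)-O(\delta m)} .$$
Raise the level to $x'$ by a path, and choose $\delta$ small in terms of $\varepsilon$. ∎

## 6 The Optimum and the Critical Window

**Theorem 6.1** *Suppose that $k/\log n\to\infty$ and $k/n\to0$, and put $\Lambda=\log(n/k)$. For every $\varepsilon>0$, whp*
$$\Big|W(k)-\frac k4+\frac\Lambda2-\frac{\kappa k}{\Lambda^2}\Big|\le\varepsilon\Big(\Lambda+\frac k{\Lambda^2}\Big).$$

**Proof** It suffices to prove this for small $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$.

For the lower bound take $\eta=(1-\varepsilon)^2\kappa/\Lambda^2$. By Theorem 3.3, $2m\sim\Lambda/(1-\varepsilon)$, so $ne^{-2m}\le ke^{-\varepsilon m}$ for large $n$. Lemma 4.2 and Markov's inequality give $W(k)\ge ck-m-k/m^3$ whp.

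For the upper bound take $\eta=(1+\varepsilon)^2\kappa/\Lambda^2$. Now $2m\sim\Lambda/(1+\varepsilon)$ and $ne^{-2m}\ge ke^{\varepsilon m}$. Lemma 5.1 and Chebyshev's inequality give the following fact.

$(*)$ *A given family with orders at most $m^{13}$ and score at least $e^{-\varepsilon m/2}$ has whp at least $k$ disjoint members in $K_n$.*

We show that whp
$$W(k)\le c(k+1)-m+\varepsilon k/m^2. \tag{6.1}$$
Let $N=\lceil\theta m^3\rceil$. By Lemma 5.2 we can fix $\theta>0$ so small that every order up to $3N$ has probability at least $e^{-\varepsilon m/4}$. Then fix $B\ge1$ so large that
$$m+m\log_2(4k/N)\le\varepsilon k/m^2\qquad\text{whenever }k\ge Bm^3. \tag{6.2}$$

*Case 1: $k\le Bm^3$.* Start with the family consisting of a single node. While its trees have order at most $k-3N$, perform three operations:

- move its level to $0$ by Lemma 5.3;
- join it with the family of Lemma 2.4 with orders in $[N,2N]$;
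- retain only the trees of the most likely order.

There are at most $B/\theta$ rounds. Afterwards move the level to $m$. If the tolerance in Lemma 5.3 is small enough in terms of $\varepsilon,B,\theta$, the score is then at least $e^{-\varepsilon m/8}$.

Since $m=o(k)$ and $m=o(N)$, each resulting tree $T$ has $1\le k-|T|\le3N$. Join it with a tree of order $k-|T|$. We obtain a family of order exactly $k+1$, level $m$, and score at least $e^{-\varepsilon m/2}$. Now $(*)$ and (2.2) give (6.1).

*Case 2: $Bm^3<k\le m^{12}$.* Take the family of Lemma 2.4 with orders in $[k,2k]$. We associate a pruned tree $T^-$ with each member $T$.

Let $r$ be the excess of the current order over $k-2N$. While $r>N$, choose a lowest node with at least $r/2$ descendants. Each subtree of one of its children has order at most $\lceil r/2\rceil$. So we can delete some of these subtrees, of total order between $r/2$ and $r$. After at most $\log_2(4k/N)$ rounds we have $k-2N\le|T^-|\le k-N$.

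Keep the labels of $T$, and let $G_i$ be the total gain of the deleted children of $i$. Then
$$c|T^-|-w(T^-)=X(T)+\sum_{i\in T^-}(S_i-X_i-G_i)\ge-m\log_2(4k/N).$$
Indeed, each summand is at least $-m$, and it is nonnegative if $G_i=0$.

Join the unpruned tree $T$ with a tree of order $k-|T^-|$. The resulting family satisfies the hypothesis of $(*)$. After pruning, each member has $k+1$ nodes and weight at most $c(k+1)+m\log_2(4k/N)$. By (6.2), this gives (6.1).

*Case 3: $k>m^{12}$.* We use sprinkling, as in Aldous [1998]. Write
$$w=\min\{w'/(1-m^{-3}),\ m^3w''\},$$
where $w'$ and $w''$ are independent copies of $w$. Put $N'=\lceil m^8\rceil$. By Lemma 2.4 and $(*)$, whp there are at most $j=\lceil k/N'\rceil+2$ disjoint trees, admissible for $w'$, whose total order lies in $[k+1,k+2N']$.

Bollobás, Gamarnik, Riordan and Sudakov [2004] proved that, in our scaling, the minimum Steiner tree on $j$ given nodes has weight $(1+o(1))(j-1)\log(n/j)$ whp, provided that $2\le j=o(n)$. Here $\log(n/j)=O(m)$. So the roots of our trees can be connected at $w''$-weight $O(km/N')$.

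The union is connected and has at least $k+1$ nodes. Its $w$-weight is at most
$$\frac{c(k+2N')}{1-m^{-3}}+O(km^4/N')=ck+O(k/m^3).$$
Any tree with $k$ edges inside it proves (6.1). ∎

**Theorem 6.2** *Let $\tau=\tau(n)\to0$ and $k^*=k^*(1/4+\tau)$.*

*(i) If $\limsup\tau\log^2n<\kappa$, then whp*
$$k^*=(1+o(1))\frac{\log^3n}{2(\kappa-\tau\log^2n)} .$$

*(ii) If $\liminf\tau\log^2n>\kappa$, then whp*
$$k^*=n\exp\big(-(1+o(1))\sqrt{\kappa/\tau}\big).$$

**Proof** Let $\varepsilon>0$ be small. For the lower bounds, take $k$ to be the integer part of
$$\frac{(1-\varepsilon)\log^3n}{2(\kappa-\tau\log^2n)}\qquad\text{or}\qquad n\exp\big(-(1+\varepsilon)\sqrt{\kappa/\tau}\big),$$
respectively. In both cases Theorem 6.1 applies and gives $W(k)\le(1/4+\tau)k$ whp.

For the upper bounds, Lemma 4.2 gives
$$(\eta-\tau)k^*\le m+Y .$$
In case (i) take $\eta=(1-\varepsilon)^2\kappa/\log^2n$. Then $2m\sim\log n/(1-\varepsilon)$ and $EY\to0$, which gives the bound.

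In case (ii) take $\eta=(1+\varepsilon)^2\tau$. Then $2m\sim\sqrt{\kappa/\tau}/(1+\varepsilon)$ and $ne^{-2m}\ge1$. Whp $Y\le mne^{-2m}$, and hence $k^*\le m^4ne^{-2m}$. Finally let $\varepsilon\to0$. ∎

Our last result says that, at small fixed density, the relative gap of the linear relaxation is of smaller order than $\log^{-2}(1/\delta)$.

**Theorem 6.3** *Let $k=\lfloor\delta n\rfloor$, and let $Z$ be either $W(k)$ or $LP(k)$. For every $\varepsilon>0$,*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}P\Big(\Big|\Big(\frac Zk-\frac14\Big)\log^2\frac1\delta-\kappa\Big|>\varepsilon\Big)=0 .$$

**Proof** If the statement failed for $W$, a diagonal sequence with $\delta\to0$ sufficiently slowly would contradict Theorem 6.1. Since $LP(k)\le W(k)$, it remains to bound $LP(k)$ from below.

Apply Lemma 4.3 with $\eta=(1-\varepsilon')^2\kappa/\log^2(1/\delta)$, where $\varepsilon'>0$ is small. By Theorem 3.3, $e^{-2m}\le\delta^{1+\varepsilon'/2}$ for small $\delta$. Hence $\limsup_nE(m+Y')/k=O(\delta^{\varepsilon'/2})$, and Markov's inequality completes the proof. ∎

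## References

D. Aldous [1998], "On the critical value for percolation of minimum-weight trees in the mean-field distance model", Combinatorics, Probability and Computing 7, 1–10.

D. Aldous [2005], "Percolation-like scaling exponents for minimal paths and trees in the stochastic mean field model", Proceedings of the Royal Society A 461; arXiv:cond-mat/0501473.

D. Aldous and A. Bandyopadhyay [2005], "A survey of max-type recursive distributional equations", Annals of Applied Probability 15, 1047–1110.

D. Aldous, A. Contat, N. Curien and O. Hénard [2023], "Parking on the infinite binary tree", Probability Theory and Related Fields 187; arXiv:2205.15932.

D. Aldous and J.M. Steele [2004], "The objective method: probabilistic combinatorial optimization and local weak convergence", in Probability on Discrete Structures, Springer, 1–72.

B. Bollobás, D. Gamarnik, O. Riordan and B. Sudakov [2004], "On the value of a random minimum weight Steiner tree", Combinatorica 24, 187–207.

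É. Brunet and B. Derrida [1997], "Shift in the velocity of a front due to a cutoff", Physical Review E 56, 2597–2604.

X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits and Z. Shi [2021], "The Derrida–Retaux conjecture on recursive models", Annals of Probability 49; arXiv:1907.01601.

P. Collet, J.-P. Eckmann, V. Glaser and A. Martin [1984], "Study of the iterations of a mapping associated to a spin glass model", Communications in Mathematical Physics 94, 353–370.

J. Ding [2013], "Scaling window for mean-field percolation of averages", Annals of Probability 41, 4407–4427.

J. Ding and S. Goswami [2015], "Percolation of averages in the stochastic mean field model: the near-supercritical regime", Electronic Journal of Probability 20; arXiv:1501.03579.

M. Fischetti, H.W. Hamacher, K. Jörnsten and F. Maffioli [1992], "Weighted k-cardinality trees: complexity and polyhedral structure", Preprint 228, Fachbereich Mathematik, Universität Kaiserslautern.

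A.M. Frieze [1985], "On the value of a random minimum spanning tree problem", Discrete Applied Mathematics 10, 47–56.

C. McDiarmid [1981], "General percolation and random graphs", Advances in Applied Probability 13, 40–60.

## Appendix A - Inverting the Transforms

We prove Lemma 3.2. The first task is to continue the solution $F$ of
$$1+sF=ae^{cs+F} \tag{A.1}$$
to the half-plane $\operatorname{Re}s\le b-Z/L$, with $\phi\ne s$ throughout. Here $Z$ is a large constant. We also fix a large constant $\rho$ and a small constant $\varepsilon$.

For $(c,a)=(1/4,2/e)$, Lemma 2.1 provides the solution $F^\circ=(\phi^\circ-1)/s$, where $\phi^\circ(s)=Ee^{sX^\circ}$. It is continuous on $\operatorname{Re}s\le2$ and analytic in the interior, and $|\phi^\circ|\le2$. We treat three regions.

(a) *The region $|s|\ge\rho$, $\operatorname{Re}s\le3$.* The map $F\mapsto(ae^{cs+F}-1)/s$ is a contraction of the closed unit disc. Its fixed point is analytic in $s$, is $O(1/|s|)$, and equals $\hat f$ far to the left. Moreover $\phi$ is bounded, so $\phi\ne s$. By (2.7),
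$$\hat J=(\log a)/s+O(|s|^{-2}),\qquad\hat H=-1/s+O(|s|^{-2}).$$
Cauchy's estimate shows that $\hat J'''$ and $\hat H'''$ are $O(|s|^{-2})$ for $|s|\ge\rho+1$ and $\operatorname{Re}s\le2$.

(b) *The compact region $|s|\le\rho+2$, $\operatorname{Re}s\le2$, $|s-2|\ge\varepsilon$.* Here $\phi^\circ\ne s$. On the line $\operatorname{Re}s=2$ this follows from $|\phi^\circ|\le2<|s|$. To the left of it, $\phi^\circ=s$ and (2.8) would give $F^\circ=s/4$, hence $s=1+s^2/4$ and $s=2$.

By the implicit function theorem and compactness, for $(c,a)$ near $(1/4,2/e)$ equation (A.1) has a unique solution uniformly close to $F^\circ$. It is analytic, and it agrees with the solution in (a) on the overlap. Its first three derivatives are uniformly bounded, by (2.8). The singularities of $\hat J$ and $\hat H$ at $s=0$ are removable, because $F(0)=-\log a$ and $\phi(0)=1$.

(c) *The sector $s=b-\zeta$ with $Z/(2L)\le|\zeta|\le4\varepsilon$ and $|\arg\zeta|\le2\pi/3$.* By (2.5),
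$$g(b-\zeta)=g(b)+\int_0^\zeta\frac{c(t^2+\omega^2)}{(b-t)^2}\,dt. \tag{A.2}$$
For small $\varepsilon$ and large $Z$, we therefore eventually have $|48g(b-\zeta)/\zeta^3-1|\le1/2$ on the sector.

Let $\psi(t)=t+O(t^2)$ be the analytic solution of $\psi-\log(1+\psi)=t^2/2$ near $0$. Put
$$v=1+\psi\big(\sqrt{2g}\big),$$
with the branch of the root that is positive for real $\zeta$. Then $F=v-1/s$ solves (A.1), and $|v-1|$ lies between constant multiples of $|\zeta|^{3/2}$.

For the limiting parameters this formula gives $v^\circ$. It does so for real $s<2$ by Lemma 2.1, and elsewhere by analytic continuation. So on the overlap with (b) the present solution converges uniformly to $F^\circ$, and it agrees with the solution found there.

By (2.7),
$$\hat J=\frac{v-1}s+\frac{1-1/s+\log a}s,\qquad\hat H=\frac1{s^2(v-1)}-\frac1s. \tag{A.3}$$
For $\operatorname{Re}\zeta=Z/L$ and $|\zeta|\le2\varepsilon$, Cauchy's estimate on a disc of radius $|\zeta|/4$ gives
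$$\hat J'''=O(|\zeta|^{-3/2}),\qquad\hat H'''=O(|\zeta|^{-9/2}). \tag{A.4}$$

This completes the continuation. We may now move the line of integration in the inversion formula to obtain
$$x^3J(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=b-Z/L}\hat J'''(s)\,e^{-sx}\,ds,$$
and likewise for $H$. Replace $x$ by $Lx$ and put $s=b-z/L$. Then
$$x^3L^{5/2}e^{bLx}J(Lx)=\frac1{2\pi i}\int_{\operatorname{Re}z=Z}L^{-3/2}\hat J'''(b-z/L)\,e^{zx}\,dz,$$
$$x^3L^{-1/2}e^{bLx}H(Lx)=\frac1{2\pi i}\int_{\operatorname{Re}z=Z}L^{-9/2}\hat H'''(b-z/L)\,e^{zx}\,dz .$$

For bounded $x$, the parts with $|z|>2\varepsilon L$ contribute $O(L^{-1/2})$, by (a) and (b). On the remaining parts, (A.4) bounds the integrands by $O(|z|^{-3/2})$ and $O(|z|^{-9/2})$.

By (A.2), $48L^3g(b-z/L)\to\Pi(z)=z^3+pz+q$ locally uniformly. Hence $L^{3/2}(v-1)\to\sqrt{\Pi/24}$. By (A.3) and dominated convergence, the two integrals tend to the inverse Laplace transforms of
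$$-\frac{(\Pi^{1/2})'''}{2\sqrt{24}}\qquad\text{and}\qquad-\frac{\sqrt{24}}4\,(\Pi^{-1/2})''',$$
uniformly for bounded $x$. For large $Z$ we may expand these functions in powers of $1/z$ and invert term by term. The results are $x^3\Phi_{p,q}(x)/(2\sqrt{24})$ and $x^3\sqrt{24}\,\Psi_{p,q}(x)/4$. Division by $x^3$ proves the lemma. ∎
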